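# Sparsity Limits of Continuous $k$-Support Matrix Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-support matrix norm was proposed as a column dependent regularizer that balances sparsity against stability. We determine how far any method can improve this balance when stability means continuity in both the signals and the dictionary. Suppose that $n\le d$ signals, of dimension at least $n$, are represented exactly by $d$ atoms of norm at most one and a code matrix of $k$-support norm at most one. For reconstruction error below $\varepsilon\le 1/3$, the best continuous method outputs $\Theta(d\min\{n,\sqrt k/\varepsilon\})$ non-zero coefficients in the worst case. The best continuous method that treats the columns symmetrically outputs exactly $d\min\{n,\lfloor k/\varepsilon^2\rfloor\}$. The optimal order is attained by a Lipschitz, column independent elastic net whose random weights are drawn once for all dictionaries. For $n>d$, and for separate budgets on the columns, our bounds match up to a factor $O(\log^3(2nd))$.

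**Keywords:** $k$-support norm, sparse coding, stability, lower bounds.

## 1 Introduction

Given signals $A\in\mathbb R^{m\times n}$ and a dictionary $B\in\mathbb R^{m\times d}$, the $k$-support matrix pursuit of Lai et al. [8] computes a code $W\in\mathbb R^{d\times n}$ from

$$\min_W\ \frac{\lambda}{2}(\|W\|_k^{sp})^2+\frac12\|A-BW\|_F^2. \tag{1}$$

The unit ball of $\|\cdot\|_k^{sp}$ is the convex hull of the matrices with at most $k$ non-zero entries and Frobenius norm at most one [1]. Lai et al. give two arguments for this regularizer. It trades sparsity against stability, in the sense that similar data should give similar outputs. It is also column dependent, since all columns draw on one budget $k$. We ask what the best possible trade-off is, and whether column dependence is needed to reach it.

Without stability, the question is classical. Maurey's sampling argument [13] approximates $A=BW$ within error $\varepsilon$ using at most $k/\varepsilon^2+1$ coefficients, provided that $\|W\|_k^{sp}\le1$ and the atoms have norm at most one.

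In learning theory, Xu et al. [15] show that an algorithm that identifies redundant features cannot be uniformly stable. They replace one sample, whereas we perturb all the data slightly, and their theorem does not count the coefficients that stability requires.

In approximation theory, Kainen et al. [7] show that best approximation by neural networks is not continuous. Continuous sparse approximation is surveyed in [5, §9.10], and Lipschitz encoders are studied in [3]. These works fix the dictionary or the signal class. To our knowledge, the sparsity needed to code several signals continuously in a common, varying dictionary has not been determined.

**Table 1.** Optimal worst-case number of non-zero coefficients in the setting of Section 2.1. Here $K=k/\varepsilon^2$, and $\tilde\Theta$ allows a gap of $O(\log^3(2nd))$. The first row is Maurey's bound.

| Method | Shared budget, $n\le d$ | Shared budget, all $n,d$ | Separate budgets |
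|---|---|---|---|
| Arbitrary | $\le K+1$ | $\le K+1$ | $\le K+1$ |
| Continuous | $\Theta(d\min\{n,\sqrt K\})$ | $\tilde\Theta(\min\{nd,\,d\sqrt K+K\})$ | $\tilde\Theta(\min\{nd,\,(n+d)K/n\})$ |
| Continuous, column symmetric | $d\min\{n,\lfloor K\rfloor\}$ | $d\min\{n,\lfloor K\rfloor\}$ | $nd$ |

Table 1 collects our results. For example, when $m=n=d=k$ and $\varepsilon=1/3$, the shared-budget entries are $O(n)$, $\Theta(n^{3/2})$ and $n^2$. We make two contributions.

1) We prove lower bounds for all continuous methods, convex or not, and find the exact optimum among column symmetric ones.

2) We construct a column independent method that meets the general lower bound up to a constant for a shared budget with $n\le d$, and up to $O(\log^3(2nd))$ in the other cases. For worst-case sparsity, breaking the symmetry between columns can therefore gain a polynomial factor, while coupling them gains at most a further polylogarithmic one.

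## 2 Continuous Matrix Pursuit and Its Sparsity

### 2.1 Problem Definition and Overview of Results

Throughout, $1\le k\le nd$ is an integer, $0<\varepsilon\le1/3$ and $m\ge\min\{n,d\}$. The condition on $m$ is used only for lower bounds. We put

$$K=k/\varepsilon^2,\qquad L=\ln(2nd).$$

The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, and $\|\cdot\|_0$ for the number of non-zero entries. The columns of $A,B,W$ are $a_j,b_i,w_j$, and always $|b_i|\le1$.

We study two classes of instances:

- **Shared budget.** $\mathcal I=\{(BW,B):\|W\|_k^{sp}\le1\}$.
- **Separate budgets.** If $k=sn$ for an integer $s$, then $\mathcal I_{\rm sep}=\{(BW,B):\|w_j\|_s^{sp}\le1/\sqrt n\text{ for all }j\}$.

The convex hull definition gives $\mathcal I_{\rm sep}\subseteq\mathcal I$, as well as

$$\|W\|_F\le\|W\|_k^{sp},\qquad \|W\|_1\le\sqrt k\,\|W\|_k^{sp}. \tag{2}$$

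If $W$ is supported on $t$ entries, each of magnitude at most $\alpha$, then

$$\|W\|_k^{sp}\le\alpha\max\{\sqrt t,\ t/\sqrt k\}. \tag{3}$$

This is immediate for $t\le k$. For $t>k$, the matrix $W$ is $t/k$ times the average of its restrictions to $k$ of these entries.

A *rule* on a class is a map $(A,B)\mapsto F(A,B)\in\mathbb R^{d\times n}$. It is *accurate* if $\|A-BF(A,B)\|_F<\varepsilon$ on the whole class. Its *sparsity* is the maximum of $\|F(A,B)\|_0$ over the class. It is *column symmetric* if $F(AP,B)=F(A,B)P$ for all permutation matrices $P$. It is *column independent* if its $j$th column depends only on $j$, $a_j$ and $B$.

**Theorem 1 (lower bound).** *Every continuous accurate rule has sparsity at least $c\min\{nd,\ d\sqrt K+K\}$ on $\mathcal I$, and at least $c\min\{nd,\ (n+d)s/\varepsilon^2\}$ on $\mathcal I_{\rm sep}$.*

**Theorem 2 (construction).** *Each of the following sparsity bounds is attained by an accurate, column independent rule:*

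*(a) $C(d+\sqrt{nd})\sqrt K$ on $\mathcal I$;*

*(b) $C(d\sqrt K+K)L^3$ on $\mathcal I$;*

*(c) $C(n+d)sL^3/\varepsilon^2$ on $\mathcal I_{\rm sep}$.*

*On its class, each rule satisfies*

$$\|F(A,B)-F(A',B')\|_F\le\frac{\|A-A'\|_F+6\|B-B'\|_{\rm op}}{\varepsilon}. \tag{4}$$

No rule has sparsity above $nd$. Hence for $n\le d$, Theorems 1 and 2(a) give the optimal order $d\min\{n,\sqrt K\}$ on $\mathcal I$, uniformly in all parameters.

**Theorem 3 (symmetric rules).** *On either class, the minimum sparsity of a continuous, accurate, column symmetric rule is exactly $d\min\{n,\lfloor K\rfloor\}$.*

### 2.2 Random Weighting Procedure to Attain the Bounds

Our rule is an elastic net [16] with random penalty weights, a device used in the randomized lasso [11]:

$$F(A,B)=\arg\min_W\ \frac12\|A-BW\|_F^2+\lambda\sum_{i,j}(1+\tau_{ij})|w_{ij}|+\frac\mu2\|W\|_F^2. \tag{5}$$

**Algorithm 1.** Randomly weighted matrix pursuit

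> **Parameters:** $k$, $\varepsilon$ and an exponent $p$.
> **Initialize (once):** Set $\lambda=\varepsilon^2/(8\sqrt k)$ and $\mu=\varepsilon^2/4$. Draw independent $\tau_{ij}\in(0,1]$ with $\Pr(\tau_{ij}\le t)=t^p$.
> **On input $(A,B)$:** Return the minimizer (5).

The proximity operator in (5) is a scaled entrywise soft threshold. It takes $O(nd)$ time, so the accelerated proximal gradient method [2] applies without sorting or searching.

The difficulty is that one draw must work for every instance, including those chosen after the weights are seen. We control all instances together through the sets

$$\mathcal M=\{B^TU:\|U\|_F\le8\sqrt K\},\qquad \mathcal M_{\rm sep}=\{B^TU:|u_j|\le8\sqrt s/\varepsilon\text{ for all }j\},$$

in which both $B$ and $U$ vary.

**Justification.** Theorem 2 follows from four lemmas, which are proved in the supplementary material. The first holds for all weights in $(0,1]$.

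**Lemma 1.** *The rule (5) is column independent, is accurate on $\mathcal I$, and satisfies (4) there. For $(A,B)\in\mathcal I$, let $\hat W=F(A,B)$ and $M=B^T(A-B\hat W)/\lambda$. Then $\|\hat W\|_1\le3\sqrt k$, $\|\hat W\|_F\le\sqrt3$, $M\in\mathcal M$, and*

$$(|M_{ij}|-1-\tau_{ij})_+=2\sqrt k\,|\hat w_{ij}|. \tag{6}$$

*If $(A,B)\in\mathcal I_{\rm sep}$, then $M\in\mathcal M_{\rm sep}$.*

By (6), non-zero coefficients correspond to entries of $M$ that cross their thresholds. The next two lemmas show that crossing many random thresholds forces a large total overshoot, which the norm bounds on $\hat W$ forbid.

**Lemma 2.** *For $p=3$, the expected sparsity of the rule (5) on $\mathcal I$ is at most $C(d+\sqrt{nd})\sqrt K$.*

Here the maximum over instances is inside the expectation. For the remaining two lemmas, let $p=\lceil\log_2(8nd)\rceil$ and $\eta=1/(12p)$. An *$\eta$-net* of a set of matrices approximates each member within $\eta$ in every entry.

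**Lemma 3.** *Let $\mathcal N$ be a fixed finite $\eta$-net of $\mathcal M$. With probability at least $3/4$, the sparsity of (5) on $\mathcal I$ is at most $18k/\eta+3\ln(8|\mathcal N|)$. The same holds with $\mathcal M_{\rm sep}$ and $\mathcal I_{\rm sep}$.*

**Lemma 4.** *The sets $\mathcal M$ and $\mathcal M_{\rm sep}$ have $\eta$-nets with $\ln|\mathcal N|\le C(d\sqrt K+K)L^3$ and $\ln|\mathcal N|\le C(n+d)sL^3/\varepsilon^2$, respectively.*

Lemmas 1 and 2 give Theorem 2(a). Since $k/\eta\le CkL$, Lemmas 1, 3 and 4 give (b) and (c). In each case a random draw succeeds with probability at least $3/4$, by Markov's inequality in case (a).

### 2.3 Hard Instances for Continuous Rules

The use of the Borsuk–Ulam theorem against continuous approximation is classical [4]. We need the following form, which is close to antipodal coincidence theorems for maps into complexes [6]. Its proof is also in the supplementary material.

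**Lemma 5.** *Let $\Phi:[-1,1]^{q\times d}\to\mathbb R^{d\times n}$ be continuous, with $\|\Phi(X)\|_0\le dq/4$ for all $X$. Then $\Phi(X)=\Phi(-X)$ for some $X$ with $\|X\|_F^2\ge dq/2$.*

*Proof of Theorem 1.* We let one matrix serve as both the dictionary and the code. Take positive integers $q\le m$ and $h\le n/q$, and $\beta>0$. For $X\in[-1,1]^{q\times d}$, set

$$B_X=X/\sqrt q,\qquad W_X=\beta\,[\underbrace{X^T,\dots,X^T}_{h}],\qquad A_X=B_XW_X,$$

padding $B_X$ with zero rows and $W_X$ with zero columns. Then $B_{-X}=-B_X$ and $A_{-X}=A_X$.

Suppose that all these instances lie in the class and that $\sqrt h\,\beta d\ge2\varepsilon$. We claim that every continuous accurate rule has sparsity above $dq/4$. Otherwise, Lemma 5 gives an $X$ with $\|X\|_F^2\ge dq/2$ for which the rule returns the same $V$ on $(A_X,B_X)$ and $(A_X,-B_X)$. Accuracy gives

$$2\|A_X\|_F\le\|A_X-B_XV\|_F+\|A_X+B_XV\|_F<2\varepsilon.$$

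However, $\|XX^T\|_F\ge\operatorname{tr}(XX^T)/\sqrt q$, so

$$\|A_X\|_F\ge\sqrt h\,\beta\|X\|_F^2/q\ge\sqrt h\,\beta d/2\ge\varepsilon.$$

This contradiction proves the claim. We apply it to each class.

- **Shared budget.** Take $q=\min\{n,d,\lfloor\sqrt K/2\rfloor\}$, $h=1$ and $\beta=2\varepsilon/d$. By (3), $\|W_X\|_k^{sp}\le\max\{2\varepsilon\sqrt{q/d},\,2q/\sqrt K\}\le1$. The sparsity thus exceeds $\frac d{16}\min\{n,d,\sqrt K\}$.
- **Separate budgets.** Take $q=\min\{n,d,\lfloor s/(8\varepsilon^2)\rfloor\}$, $h=\lfloor n/q\rfloor$ and $\beta=\sqrt s/(d\sqrt n)$. By (3), every column has $s$-support norm at most $1/\sqrt n$. Moreover $\sqrt h\,\beta d\ge\sqrt{s/(2q)}\ge2\varepsilon$. The sparsity thus exceeds $\frac d{64}\min\{n,d,s/\varepsilon^2\}$.

These bounds prove the theorem for $n\le d$, and for the shared budget whenever $\sqrt K\le d$.

In the remaining cases $n>d$, so $m\ge d$ and we may take $B=I_d$, padded with zero rows. If the non-zero entries of $W$ are equal and $\|W\|_F^2\ge2\varepsilon^2$, an accurate output must use more than half of them.

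For the shared budget, use $t=\min\{nd,\lfloor K/2\rfloor\}$ entries of size $\min\{1/\sqrt t,\sqrt k/t\}$. This instance lies in $\mathcal I$ by (3). It gives the bound $\min\{nd,K\}/8$, which suffices when $\sqrt K>d$.

For separate budgets, use $t=\min\{d,\lfloor s/(2\varepsilon^2)\rfloor\}$ entries per column, of size $\min\{1/\sqrt t,\sqrt s/t\}/\sqrt n$. This gives $\frac n8\min\{d,s/\varepsilon^2\}$, which suffices when $n>d$. ■

## 3 Applications to Matrix Regularization

### 3.1 Column Symmetric Regularizers

The five norms compared in [8] are the $\ell_1$, Frobenius, nuclear, trace lasso and $k$-support norms. All are invariant under permutations of the columns. Adding a positive multiple of $\|W\|_F^2$ to any of these penalties makes the minimizer unique, continuous and column symmetric. Whenever the resulting rule is accurate, Theorem 3 forces at least $d\min\{n,\lfloor K\rfloor\}$ non-zero entries on some instance. For $k\ge n$, the range suggested in [8], that output is completely dense.

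Without such a term, (1) is discontinuous.

**Proposition 1.** *If $d\ge2$, $k<nd$ and $\lambda>0$, then no continuous rule on $\mathcal I$ always returns a minimizer of (1).*

Theorem 3 and Proposition 1 are proved in the supplementary material. They are worst-case statements and do not contradict the classification results reported in [8].

### 3.2 Subspace Segmentation

Theorem 2 remains valid if a fixed set of entries is required to vanish, both in the definition of the class and in (5). The proofs apply to the remaining entries without change.

Consider data sets $X$ of $n$ unit vectors such that $x_j=Xw_j$, with $w_{jj}=0$ and $\|w_j\|_s^{sp}\le1$ for every $j$. Take $A=X/\sqrt n$ and $B=X$, and multiply the output by $\sqrt n$. Theorem 2(c) gives an affinity matrix with zero diagonal, $O(ns\log^3(2n)/\varepsilon^2)$ non-zero entries and root mean square error below $\varepsilon$. It is a Lipschitz function of $X$ on these data sets.

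## 4 Conclusions and Future Work

For a shared budget with $n\le\min\{m,d\}$ and $\varepsilon\le1/3$, the optimal worst-case sparsity of continuous matrix pursuit has order $d\min\{n,\sqrt k/\varepsilon\}$. Column symmetry replaces $\sqrt k/\varepsilon$ by its square, and column dependence improves the optimum by at most a constant factor.

The logarithmic gaps for $n>d$ and for separate budgets remain open. So does a matching lower bound for the self-expressive instances of Section 3.2.

## References

1. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. In: Advances in Neural Information Processing Systems (2012)
2. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences 2 (2009)
3. Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P.: Optimal stable nonlinear approximation. arXiv:2009.09907 (2020)
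4. DeVore, R., Howard, R., Micchelli, C.: Optimal nonlinear approximation. Manuscripta Mathematica 63 (1989)
5. Dũng, D., Temlyakov, V., Ullrich, T.: Hyperbolic cross approximation. arXiv:1601.03978 (2016)
6. Izydorek, M., Jaworowski, J.: Antipodal coincidence for maps of spheres into complexes. Proceedings of the American Mathematical Society 123 (1995)
7. Kainen, P., Kůrková, V., Vogt, A.: Approximation by neural networks is not continuous. Neurocomputing 29 (1999)
8. Lai, H., Pan, Y., Lu, C., Tang, Y., Yan, S.: Efficient $k$-support matrix pursuit. In: ECCV 2014, Part II. LNCS, vol. 8690, pp. 617–631 (2014)
9. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
10. Matoušek, J.: Using the Borsuk–Ulam Theorem. Springer (2003)
11. Meinshausen, N., Bühlmann, P.: Stability selection. Journal of the Royal Statistical Society B 72 (2010)
12. Miller, G., Peng, R., Xu, S.C.: Parallel graph decompositions using random shifts. In: SPAA (2013)
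13. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)
14. Srebro, N., Shraibman, A.: Rank, trace-norm and max-norm. In: COLT (2005)
15. Xu, H., Caramanis, C., Mannor, S.: Sparse algorithms are not stable: A no-free-lunch theorem. IEEE Transactions on Pattern Analysis and Machine Intelligence 34 (2012)
16. Zou, H., Hastie, T.: Regularization and variable selection via the elastic net. Journal of the Royal Statistical Society B 67 (2005)

# Supplementary Material

We use four standard results. Below, $\sigma_i$ are independent uniform signs.

- *Symmetrization* [9]. For independent random functions $f_i$ with integrable suprema, $\mathbb E\sup_x\sum_i(f_i(x)-\mathbb Ef_i(x))\le2\,\mathbb E\sup_x\sum_i\sigma_if_i(x)$.
- *Contraction* [9]. If $g_i$ is $\ell_i$-Lipschitz and $T$ is bounded, then $\mathbb E\sup_{x\in T}\sum_i\sigma_ig_i(x_i)\le\mathbb E\sup_{x\in T}\sum_i\sigma_i\ell_ix_i$.
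- *Grothendieck's inequality*, in the form given in [14]. If $|b_i|,|u_j|\le1$, then the matrix $(\langle b_i,u_j\rangle)$ lies in twice the convex hull of the rank-one sign matrices.
- *Borsuk–Ulam* [10]. A continuous map from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$ takes equal values at some pair of antipodal points.

## A Proofs for the Construction

*Proof of Lemma 1.* The objective (5) is strongly convex and is a sum over columns, which gives column independence. Let $A=BW$ with $\|W\|_k^{sp}\le1$, and let $R=A-B\hat W$. By (2), the objective at $W$ is at most $2\lambda\sqrt k+\mu/2=3\varepsilon^2/8$. Each of its three terms at $\hat W$ obeys the same bound. Hence

$$\|R\|_F<\varepsilon,\qquad\|\hat W\|_1\le3\sqrt k,\qquad\|\hat W\|_F^2\le3.$$

In particular $\|R/\lambda\|_F\le8\sqrt K$, so $M\in\mathcal M$. On $\mathcal I_{\rm sep}$, the same comparison in column $j$ gives

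$$|r_j|^2/2\le2\lambda\sqrt{s/n}+\mu/(2n)=3\varepsilon^2/(8n).$$

Thus $|r_j|/\lambda\le8\sqrt s/\varepsilon$ and $M\in\mathcal M_{\rm sep}$.

At the optimum, $B^TR-\mu\hat W$ is a subgradient of the weighted $\ell_1$ term. This gives (6), because $\mu/\lambda=2\sqrt k$.

Now take a second instance $(A',B')$, with solution $\hat W'$ and residual $R'$. Put $D=\hat W-\hat W'$ and $E=A-A'-(B-B')\hat W'$, so that $R-R'=E-BD$. Subgradients are monotone, and therefore

$$\begin{aligned}\mu\|D\|_F^2&\le\langle B^TR-B'^TR',D\rangle\\&=\langle E-BD,BD\rangle+\langle(B-B')^TR',D\rangle\\&\le\tfrac14\|E\|_F^2+\varepsilon\|B-B'\|_{\rm op}\|D\|_F.\end{aligned}$$

It follows that $\|D\|_F\le(\|E\|_F+4\|B-B'\|_{\rm op})/\varepsilon$. Since $\|E\|_F\le\|A-A'\|_F+\sqrt3\|B-B'\|_{\rm op}$, we obtain (4). ■

*Proof of Lemma 2.* We bound the number of threshold crossings by a sum of Lipschitz functions with non-positive means. For real $x$, write $t=(|x|-1)_+$ and define

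$$\varphi_\tau(x)=\frac{(2t-\tau)_+-8(t-\tau)_+}{\tau}.$$

This function is $(6/\tau)$-Lipschitz and vanishes at zero. It is non-negative for $t\le\tau$, and it equals $1-6(t-\tau)/\tau$ for $t>\tau$. By (6), every instance satisfies

$$\|\hat W\|_0\le\sum_{i,j}\varphi_{\tau_{ij}}(M_{ij})+12\sqrt k\sum_{i,j}\frac{|\hat w_{ij}|}{\tau_{ij}}.$$

By the Cauchy–Schwarz inequality and Lemma 1, the sparsity of the rule is at most

$$\sup_{M\in\mathcal M}\sum_{i,j}\varphi_{\tau_{ij}}(M_{ij})+12\sqrt{3k}\Big(\sum_{i,j}\tau_{ij}^{-2}\Big)^{1/2}. \tag{7}$$

Each weight has density $3\tau^2$, so $\mathbb E\tau^{-2}=3$. The second term of (7) thus has expectation at most $36\sqrt{knd}$.

For the first term, let $g(y)=\mathbb E[(y-\tau)_+/\tau]=\int_0^13\tau(y-\tau)_+\,d\tau$. Substituting $\tau=2v$ gives

$$g(2t)=8\int_0^{1/2}3v(t-v)_+\,dv\le8g(t).$$

Hence $\mathbb E\varphi_\tau(x)\le0$ for every $x$. Put $Z_{ij}=\sigma_{ij}/\tau_{ij}$. Symmetrization, followed by contraction conditionally on the weights, bounds the expectation of the first term by

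$$12\,\mathbb E\sup_{M\in\mathcal M}\langle Z,M\rangle. \tag{8}$$

Let $z_1,\dots,z_d\in\mathbb R^n$ be the rows of $Z$, and let $H=\max_{|x|=1}\sum_i|\langle z_i,x\rangle|$. If $\xi$ is a standard Gaussian vector, then

$$\langle Z,B^TU\rangle\le\sum_i|Uz_i|=\sqrt{\pi/2}\ \mathbb E_\xi\sum_i|\langle z_i,U^T\xi\rangle|\le\sqrt{\pi/2}\,H\|U\|_F.$$

The entries of $Z$ are independent and centered, with variance $3$. So $\mathbb E|\langle z_i,x\rangle|\le\sqrt3$ for unit $x$. A second use of symmetrization and contraction, with fresh signs, gives

$$\mathbb EH\le\sqrt3\,d+2\,\mathbb E\Big|\sum_i\sigma_iz_i\Big|\le\sqrt3\,(d+2\sqrt{nd}).$$

Since $\|U\|_F\le8\sqrt K$, the quantity (8) is at most $C(d+\sqrt{nd})\sqrt K$. The same bound holds for $36\sqrt{knd}$. ■

*Proof of Lemma 3.* We compare near crossings with deep crossings, as in the analysis of random-shift clustering [12]. With probability at least $1-nd\,2^{-p}\ge7/8$, all weights are at least $1/2$.

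Fix $M'\in\mathcal N$, put $t_{ij}=|M'_{ij}|-1$, and consider only the entries with $t_{ij}+\eta>1/2$. Among these, let $P$ count the entries with $\tau_{ij}<t_{ij}+\eta$, and let $Q$ count those with $\tau_{ij}<t_{ij}-2\eta$.

For one such entry, let $\alpha$ and $\beta$ be the probabilities of these two nested events. We have $t_{ij}-2\eta\ge(1-6\eta)(t_{ij}+\eta)$ and $(1-6\eta)^p\ge1/2$, so $\beta\ge\alpha/2$. The entry contributes to $\mathbb E[(3/2)^P3^{-Q}]$ the factor

$$(1-\alpha)+\tfrac32(\alpha-\beta)+\tfrac12\beta=1+\tfrac\alpha2-\beta\le1.$$

By independence, this expectation is at most one. Markov's inequality and a union bound show that, with probability at least $7/8$, every $M'\in\mathcal N$ satisfies

$$P\le3Q+3\ln(8|\mathcal N|).$$

Assume that both good events hold. Given any instance, choose $M'$ within $\eta$ of its matrix $M$. By (6), a non-zero $\hat w_{ij}$ has $1/2\le\tau_{ij}<t_{ij}+\eta$. Hence $\|\hat W\|_0\le P$. Also by (6), every entry counted by $Q$ has $2\sqrt k|\hat w_{ij}|>\eta$. Hence $Q\le2\sqrt k\|\hat W\|_1/\eta\le6k/\eta$, and the lemma follows. ■

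*Proof of Lemma 4.* First consider a block of $t\le n$ columns with $|u_j|\le r$, where $r\ge\eta$. We apply Maurey's sampling argument. By Grothendieck's inequality, this block of $B^TU$ is the mean of a random matrix $2rxy^T$, where $x$ and $y$ are sign vectors.

Average $T=\lceil8r^2\ln(4nd)/\eta^2\rceil$ independent copies. By Hoeffding's inequality, a given entry has error above $\eta$ with probability at most $2\exp(-T\eta^2/(8r^2))\le1/(2nd)$. So some average is within $\eta$ in all entries. There are at most $2^{(d+t)T}$ averages, and they form a net of logarithmic size at most

$$C(d+t)r^2L^3. \tag{9}$$

Taking $t=n$ and $r=8\sqrt s/\varepsilon$ proves the claim for $\mathcal M_{\rm sep}$.

For $\mathcal M$, put $\rho=8\sqrt K$. All entries lie in $[-\rho,\rho]$. If $K>nd$, rounding every entry gives a net of logarithmic size at most $nd\ln(2+2\rho/\eta)\le CKL$. Assume therefore that $K\le nd$, and split the columns into three kinds.

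- Columns with $|u_j|>\sqrt\rho$ number at most $\rho$. Rounding their entries contributes at most $Cd\rho L$ to the logarithmic size.
- For each $l\ge0$ with $r_l=2^{-l}\sqrt\rho\ge\eta$, form a block of the $n_l$ columns with $r_l/2<|u_j|\le r_l$. We have $\sum_lr_l^2\le4\rho/3$ and $\sum_ln_lr_l^2\le4\rho^2$. By (9), these blocks contribute at most $C(d\rho+\rho^2)L^3$.
- All other columns have $|u_j|<\eta$ and are replaced by zero.

At most $4\rho^2/\eta^2$ columns are of the first two kinds, and there are $O(L)$ blocks. Recording the indices and blocks of these columns contributes at most $C\rho^2L^3$. The total is at most $C(d\sqrt K+K)L^3$. ■

## B Proofs for the Lower Bounds and Symmetric Rules

*Proof of Lemma 5.* Let $S=\lfloor dq/4\rfloor$. If $S=0$, then $\Phi=0$ and any sign matrix works. Assume $S\ge1$.

Assign distinct real nodes to the $dq$ entries. For a unit vector $v\in\mathbb R^{2S+1}$, let $Y_v\in\mathbb R^{q\times d}$ hold the values at these nodes of the polynomial with coefficient vector $v$. At most $2S$ entries of $Y_v$ vanish. By compactness, its $(2S+1)$st smallest absolute entry is at least some $\delta>0$ that does not depend on $v$.

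Clip the entries of $Y_v/\delta$ to $[-1,1]$ and call the result $X_v$. The map $v\mapsto X_v$ is continuous and odd, and $\|X_v\|_F^2\ge dq-2S\ge dq/2$.

Let $G$ be a $2S\times nd$ Vandermonde matrix with distinct nodes. Its kernel contains no non-zero vector with at most $2S$ non-zero entries. The Borsuk–Ulam theorem gives a $v$ with

$$G\operatorname{vec}\big(\Phi(X_v)-\Phi(-X_v)\big)=0.$$

The difference has at most $2S$ non-zero entries, so it vanishes. ■

*Proof of Theorem 3.* For the lower bound, put $t=\min\{n,\lfloor K\rfloor\}$ and $\alpha=\min\{1/\sqrt t,\sqrt k/t\}$. Then $\alpha\sqrt t\ge\varepsilon$. Let the first row of $A$ consist of $t$ entries $\alpha$ followed by zeros. For $x$ on the boundary of $[-1,1]^d$, let the first row of $B$ be $x^T$. All other rows of $A$ and $B$ are zero.

Some $|x_i|$ equals one, so $A$ has an exact code with one entry $\pm\alpha$ in each of its first $t$ columns. By (3), $(A,B)\in\mathcal I$. When $k=sn$, we have $t=n$ and $\alpha=1/\sqrt n$, so also $(A,B)\in\mathcal I_{\rm sep}$.

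By column symmetry, the first $t$ columns of the output equal one vector $w(x)$. Accuracy gives $\sqrt t\,|\alpha-\langle x,w(x)\rangle|<\varepsilon$, and hence $\langle x,w(x)\rangle>0$. The segment from $x$ to $w(x)$ therefore avoids zero.

It follows that $x\mapsto w(x)/|w(x)|$ is homotopic to the homeomorphism $x\mapsto x/|x|$, so it maps onto the unit sphere. In particular, some $w(x)$ is a positive multiple of $(1,\dots,1)$. The corresponding output has at least $dt$ non-zero entries.

For the upper bound, put $\theta=\sqrt k/(\lfloor K\rfloor+1)$. Let $D$ be diagonal with entries $(1-\theta/|a_j|)_+$, read as zero when $a_j=0$. For $\nu>0$, let $V$ minimize $\|A-BV\|_F^2+\nu\|V\|_F^2$. The rule $F=VD$ is continuous and column symmetric.

By (2), $\sum_j|a_j|\le\sqrt k$, so at most $\lfloor K\rfloor$ columns of $F$ are non-zero. Also by (2), $\|A-BV\|_F^2\le\nu$. Since $A-BF=A(I-D)+(A-BV)D$, we get

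$$\|A-BF\|_F\le\Big(\sum_j\min\{|a_j|,\theta\}^2\Big)^{1/2}+\sqrt\nu\le\sqrt{\frac{k}{\lfloor K\rfloor+1}}+\sqrt\nu.$$

This is below $\varepsilon$ for sufficiently small $\nu$. ■

*Proof of Proposition 1.* Let $A$ have first row $(1/n,\dots,1/n)$, and let $B$ have first row $x^T$ with $1=x_1>\dots>x_d>0$. All other rows are zero. This instance lies in $\mathcal I$.

All minimizers of (1) have the same residual $R$, by strict convexity of the loss in $BW$. By symmetry, the first row of $R$ is a constant $r$. The squared dual norm of a matrix $G$ is the sum of its $k$ largest squared entries, that is,

$$\max\Big\{\sum_{i,j}\Theta_{ij}G_{ij}^2:\ \Theta\in[0,1]^{d\times n},\ \sum_{i,j}\Theta_{ij}=k\Big\}.$$

The optimality condition of (1) therefore reads $\lambda w_{ij}=\Theta_{ij}x_ir$, where $\Theta$ attains this maximum for $G=B^TR$. Let $\theta_i$ be the row sums of $\Theta$. Summing the first row of $A=BW+R$ gives

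$$r=\Big(n+\sum_i\theta_ix_i^2/\lambda\Big)^{-1}>0.$$

Since the $x_i$ strictly decrease, $\Theta$ fills the rows in order. Thus $\theta_1=\min\{k,n\}$ and $\theta_d=(k-n(d-1))_+<\theta_1$.

As $x\to(1,\dots,1)$, the first row sum of $W$ minus its last row sum tends to $(\theta_1-\theta_d)/(\lambda n+k)>0$. If the atoms are listed in reverse order, the instances have the same limit, but this difference tends to the opposite value. Hence no selection of minimizers is continuous at the limiting instance. ■
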